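\documentclass{article}

\usepackage[letterpaper]{geometry}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\br}{\mathbf r}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\EE}{\mathbb E}
\newcommand{\NN}{\mathcal N}

\title{A Gaussian Averaging Proof of Fourier Mode Recovery in\\
Multi-Level Learning for Inverse Scattering Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short proof of a theorem of Liu, Cao, Lin, and Zhong on
multi-level learning for the inverse source problem. The theorem states that, in the
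neural tangent kernel regime, a stationary two-layer convolutional network reproduces
the Fourier transform of each training target at every sum of an even number of
frequencies present in its input. The original proof evaluates the kernel in closed
form, expands it in a power series, and writes each term as a sum of squares by means
of Kronecker products. We replace these steps by one Gaussian average, which smooths
the activation function, and one mixed derivative at the origin, which produces the
desired Fourier coefficient. The argument uses only calculus and elementary
probability. It also applies to other activation functions and under a weaker
assumption on the training set.
\end{abstract}

\section{Introduction}
Multi-frequency measurements are a standard remedy for the instability of inverse
scattering problems. In recursive linearization \cite{chen1997,bao2015}, a coarse
reconstruction from low-frequency data is corrected as higher frequencies are brought
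in. Liu, Cao, Lin, and Zhong \cite{liu2026} turned this strategy into a learning method
in which one neural network (NN) is trained per frequency. Their main theoretical
result, \cite[Theorem~5.1]{liu2026}, concerns a two-layer convolutional model in the
neural tangent kernel (NTK) regime \cite{jacot2018}. It identifies a set of frequencies
at which the Fourier transform of the training error must vanish once the loss is
stationary.

This is a statement about the null space of the NTK. Two approaches to such questions
are relevant here:
\begin{itemize}
\item[(i)] Kernel expansion methods write the kernel as a power series in the
correlation of two inputs and use the positivity of its terms
\cite{daniely2016,jacot2018}. The proof in \cite{liu2026}, which is the only earlier
proof of the theorem that we know, is of this type. It evaluates the NTK by two
bivariate Gaussian formulas \cite{cho2009}, computes the Taylor coefficients of the
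resulting arc-cosine function, integrates the series term by term, and factors each
power of the correlation through Kronecker products.
\item[(ii)] Feature methods show that a null vector is orthogonal to every individual
neuron and then study this relation as a function of the weights. Carvalho, Costa,
Mour\~ao, and Oliveira \cite{carvalho2024} proved strict positivity of the NTK in this
way. Their argument eliminates finitely many inputs one at a time, so it does not cover
a loss that integrates over a continuum of positions.
\end{itemize}

In this work, we start as in (ii) and make one observation: under the Gaussian
initialization, the law of a pre-activation does not depend on the position. Adding a
random filter to a given filter and averaging therefore replaces the ReLU by a smooth
function whose second derivative is a Gaussian density. Each derivative with respect to
a filter coefficient then brings down one plane wave, and a product of plane waves
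tests the error at the sum of their frequencies. This has two benefits. First, the
kernel is neither evaluated nor expanded; the only special fact needed is that
$e^{-t^2}$ has nonzero derivatives of every even order at $0$. Second, the proof extends
to activations for which no kernel formula is at hand, and to training sets whose size
is not limited by the number of sampled directions.

Several ingredients come from earlier work. The reduction to the output layer appears in
\cite{jacot2018,carvalho2024}. Smoothing an activation and differentiating in the
weights at zero is the device of Leshno, Lin, Pinkus, and Schocken \cite{leshno1993}; see
also \cite{pinkus1999}. They smooth by averaging over the bias, which the present
network does not have. The derivatives that we obtain are, up to normalization, the
Hermite coefficients used in \cite{daniely2016}, and their nonvanishing is closely
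related to the classical injectivity of the cosine transform on even functions (see
\cite{goodey1992}), which we do not invoke. From \cite{liu2026} we keep the Fourier
form of the pre-activation and the last step of the proof, in which pairs of opposite
frequencies separate the training samples.

Section~\ref{sc2} describes the model. Section~\ref{sc3} states and proves the theorem
and then gives the extension. Section~\ref{sc4} concludes, and the Appendix contains the
chain-rule computation behind the one auxiliary lemma.

\section{Problem Setting}\label{sc2}
We recall the model of \cite[Section~5]{liu2026} in lighter notation. The Fourier
transform is $\widehat u(\bnu)=\int_{\mathbb R^2}u(\br)e^{\ii2\pi\bnu\cdot\br}\dd\br$, so
that $\widehat u(-\bnu)=\overline{\widehat u(\bnu)}$ for real $u$.

\medskip
\noindent\textbf{Inverse source problem.}
Let $\Omega\subset\mathbb R^2$ be an open disk centered at the origin, and let the
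training sources $f_1,\ldots,f_M\in L^2(\mathbb R^2;\mathbb R)$ have compact support in
$\Omega$. By Green's identity, the Cauchy data on $\partial\Omega$ of the outgoing
solution of $\Delta\psi+\kappa^2\psi=-f_i$ determine $\widehat f_i$ on the circle
$2\pi\|\bnu\|=\kappa$. For frequencies $0<\nu_1<\cdots<\nu_N$, these circles are sampled
at
\[
S_n=\Big\{\nu_n\Big(\cos\frac{j\pi}{N_\theta},\,\sin\frac{j\pi}{N_\theta}\Big):
0\le j<2N_\theta\Big\},
\qquad \mathcal S=\bigcup_{n=1}^N S_n .
\]
The data at level $n$ enter the network through the feature
\[
\tilde f_{n,i}(\br)=\sum_{\bnu\in S_n}\widehat f_i(\bnu)e^{-\ii2\pi\bnu\cdot\br}.
\]

\medskip
\noindent\textbf{Two-layer convolutional NN.}
Let $\sigma(t)=\max\{0,t\}$, and let $\NN_{n-1,i}$ be the trained output of level $n-1$
for the $i$-th sample, with $\NN_{0,i}=0$. The output of level $n$ at $\br\in\Omega$ is
\begin{equation}\label{eq:net}
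\NN_{\Theta,i}(\br)=\frac1{\sqrt L}\sum_{l=1}^L w_l\,\sigma\bigg(\frac1{\sqrt L}
\sum_{j=1}^L\big(W^{(1)}_{lj}*\NN_{n-1,i}+W^{(2)}_{lj}*\tilde f_{n,i}\big)(\br)\bigg).
\end{equation}
Each pair $(W^{(1)}_{lj},W^{(2)}_{lj})$ has its own coefficient vector $z=z^{lj}$ and is
of the form
\begin{equation}\label{eq:filters}
W^{(1)}(\br)=C\sum_{\bnu\in\mathcal S}z_{(1,\bnu)}e^{-\ii2\pi\bnu\cdot\br},
\qquad
W^{(2)}(\br)=C\sum_{\bnu\in\mathcal S}z_{(2,\bnu)}
\int_{V_{\bnu}}e^{-\ii2\pi\bom\cdot\br}\dd\bom .
\end{equation}
Here $C>0$ is fixed, and the $V_{\bnu}$ are disjoint half-open annular sectors with
$\bnu\in V_{\bnu}=-V_{-\bnu}$. As in \cite{liu2026}, convolution with $W^{(2)}$ is the
Fourier multiplier that takes the value $Cz_{(2,\bnu)}$ on $V_{\bnu}$.

\medskip
\noindent\textbf{Initialization.}
The coefficients are indexed by $\mathcal A=\{1,2\}\times\mathcal S$. For
$a=(q,\bnu)\in\mathcal A$, write $\bnu_a=\bnu$ and $-a=(q,-\bnu)$. The filters are real,
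so $z$ ranges over the real vector space
\[
\mathcal H=\{z\in\mathbb C^{\mathcal A}: z_{-a}=\overline{z_a}\text{ for all }a\}.
\]
Choose one index $a$ from each pair $\{a,-a\}$ and introduce real coordinates by
$z_{\pm a}=(x_a\pm\ii y_a)/\sqrt2$. The parameter vector $\Theta$ consists of the $w_l$
and the real coordinates of the $z^{lj}$, all initialized as independent standard normal
variables. Thus each $z^{lj}$ starts as a copy of the standard Gaussian vector $Z$ of
$\mathcal H$, which satisfies $\EE[Z_a\overline{Z_b}]=\delta_{ab}$. We will use the
Wirtinger derivatives $\partial_{\pm a}=(\partial_{x_a}\mp\ii\partial_{y_a})/\sqrt2$, for
which $\partial_a z_b=\delta_{ab}$ for all $a,b\in\mathcal A$.

\medskip
\noindent\textbf{The NTK regime.}
With the errors $E_i=\NN_{\Theta,i}-f_i$, the loss at level $n$ is
$\mathcal T^{(n)}(\Theta)=M^{-1}\sum_i\int_\Omega E_i^2\dd\br$, and $\Theta(t)$ denotes
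its gradient flow. The NTK is the limit, taken at initialization,
\begin{equation}\label{eq:ntk}
\mathcal K_{ii'}(\br,\br')=\lim_{L\to\infty}
\nabla_\Theta\NN_{\Theta,i}(\br)\cdot\nabla_\Theta\NN_{\Theta,i'}(\br').
\end{equation}
The NTK regime is the infinite-width model in which this kernel stays fixed during
training, so that the rate of decrease of the loss is
\begin{equation}\label{eq:Q}
\|\nabla_\Theta\mathcal T^{(n)}\|^2=\frac4{M^2}\,\mathcal Q(E),\qquad
\mathcal Q(E)=\sum_{i,i'=1}^M\int_\Omega\int_\Omega
E_i(\br)\,\mathcal K_{ii'}(\br,\br')\,E_{i'}(\br')\dd\br'\dd\br .
\end{equation}
This is the setting of \cite[Eq.~(27)]{liu2026}. Both there and here, stationarity of the
loss means $\mathcal Q(E)=0$.

\section{Theoretical Analysis by Gaussian Averaging}\label{sc3}
Fix a level $n$. The hypotheses are those of \cite{liu2026}.

\begin{assumption}\label{a1}
The network outputs belong to $L^2(\mathbb R^2;\mathbb R)$ and vanish outside $\Omega$.
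\end{assumption}
\begin{assumption}\label{a2}
None of $\widehat f_1,\ldots,\widehat f_M$ vanishes identically on $S_n$.
\end{assumption}
\begin{assumption}\label{a3}
For some integer $\tau_n\ge1$, the restrictions of
$|\widehat f_1|^{2\tau_n},\ldots,|\widehat f_M|^{2\tau_n}$ to $S_n$ are linearly
independent over $\mathbb C$.
\end{assumption}

The frequencies present in the two input channels of the $i$-th sample are
\[
S_{n,i}=\{\bnu\in S_n:\widehat f_i(\bnu)\ne0\},\qquad
\widetilde S_{n-1,i}=\{\bnu\in\mathcal S:\widehat{\NN_{n-1,i}}(\bnu)\ne0\}.
\]

\begin{theorem}[{\cite[Theorem~5.1]{liu2026}}]\label{th1}
Let Assumptions~\ref{a1}--\ref{a3} hold. Suppose that, in the NTK regime,
$\Theta(t)\to\Theta_n$ with $\nabla_\Theta\mathcal T^{(n)}(\Theta_n)=\mathbf 0$, and write
$\NN_{n,i}=\NN_{\Theta_n,i}$. Then
\[
\widehat{\NN_{n,i}}(\bxi)=\widehat f_i(\bxi)
\qquad\text{for all }\bxi\in B_{n,i},\quad i=1,\ldots,M.
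\]
Here $B_{n,i}$ consists of all sums of $\gamma$ points of $S_{n,i}$ and
$\widetilde\gamma$ points of $\widetilde S_{n-1,i}$, with repetitions and empty sums
allowed, where
\[
\gamma=2\alpha_1+\alpha_2-2\tau_n\ge0,\qquad
\widetilde\gamma=\alpha_2+2\alpha_3,\qquad
(\alpha_1,\alpha_2,\alpha_3)\in\mathbb Z_{\ge0}^3 .
\]
\end{theorem}

The number $\gamma+\widetilde\gamma$ is always even, and every pair of nonnegative
integers with even sum occurs (take $\alpha_2\in\{0,1\}$ to be their common parity).
Hence $B_{n,i}$ is simply the set of sums of an even number of points of
$S_{n,i}\cup\widetilde S_{n-1,i}$.

The proof uses one auxiliary lemma. Put
\[
c_i(1,\bnu)=C\,\widehat{\NN_{n-1,i}}(\bnu),\qquad
c_i(2,\bnu)=C\,\widehat f_i(\bnu)\mathbf 1_{S_n}(\bnu),
\]
so that $c_i(-a)=\overline{c_i(a)}$. The pre-activation produced by the filters
\eqref{eq:filters} is the real linear form
\begin{equation}\label{eq:X}
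X_i(z,\br)=\sum_{a\in\mathcal A}z_a\,c_i(a)\,e^{-\ii2\pi\bnu_a\cdot\br},
\qquad z\in\mathcal H .
\end{equation}
The variable $X_i(Z,\br)$ is centered normal with variance
$\lambda_i^2=\sum_a|c_i(a)|^2$. This variance is positive by Assumption~\ref{a2}, and
\emph{it does not depend on $\br$}. We denote the corresponding density by $g_i$.

The lemma says that the gradient of the loss is at least as long as its component along
the output weights. It is verified, together with \eqref{eq:X}, in the Appendix.

\begin{lemma}\label{le1}
Under Assumptions~\ref{a1} and \ref{a2}, we have $\mathcal Q(E)\ge\EE[F(Z)^2]$, where
\[
F(z)=\sum_{i=1}^M\int_\Omega E_i(\br)\,\sigma\big(X_i(z,\br)\big)\dd\br .
\]
\end{lemma}

\medskip
\noindent\textbf{Proof of Theorem~\ref{th1}.}
Let $E_i=\NN_{n,i}-f_i\in L^1(\Omega)$. Since $\mathcal Q(E)=0$, Lemma~\ref{le1} gives
$F(Z)=0$ almost surely. As $F$ is continuous and $Z$ has a positive density, $F$ vanishes
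on all of $\mathcal H$.

\smallskip
\noindent\emph{Averaging.} Let $h_i(t)=\int_{\mathbb R}\sigma(t+s)g_i(s)\dd s$. Since
$X_i(z+Z,\br)=X_i(z,\br)+X_i(Z,\br)$ and $\sigma$ has linear growth, Fubini's theorem
gives
\begin{equation}\label{eq:avg}
0=\EE\big[F(z+Z)\big]=\sum_{i=1}^M\int_\Omega E_i(\br)\,h_i\big(X_i(z,\br)\big)\dd\br
\qquad\text{for all }z\in\mathcal H .
\end{equation}
We have $h_i'(t)=\int_{-t}^\infty g_i(s)\dd s$, so $h_i''=g_i$ is a positive multiple of
$e^{-t^2/(2\lambda_i^2)}$. Thus $h_i$ is smooth, and
\begin{equation}\label{eq:nonzero}
h_i^{(m)}(0)\ne0\qquad\text{for every even }m\ge2 .
\end{equation}

\smallskip
\noindent\emph{Differentiation.} Apply $\partial_{a_1}\cdots\partial_{a_m}$ to
\eqref{eq:avg} at $z=0$. We may differentiate under the integral sign because the
coefficients of \eqref{eq:X} are bounded in $\br$. Each $\partial_a$ contributes the
factor $c_i(a)e^{-\ii2\pi\bnu_a\cdot\br}$. Hence, for all $a_1,\ldots,a_m\in\mathcal A$,
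\begin{equation}\label{eq:key}
\sum_{i=1}^M h_i^{(m)}(0)\,c_i(a_1)\cdots c_i(a_m)\,
\overline{\widehat E_i(\bnu_{a_1}+\cdots+\bnu_{a_m})}=0 .
\end{equation}

\smallskip
\noindent\emph{Separation of the samples.} Fix a sample $i_0$ and $\bxi\in B_{n,i_0}$.
Then $\bxi=\bnu_{a_1}+\cdots+\bnu_{a_k}$ with $k$ even and every $c_{i_0}(a_p)\ne0$.
Given $\bnu\in S_n$, append to $a_1,\ldots,a_k$ the two indices $(2,\bnu)$ and
$(2,-\bnu)$, each $\tau_n$ times. The sum of the frequencies is still $\bxi$, and
\eqref{eq:key}, divided by $C^{2\tau_n}$, reads
\[
\sum_{i=1}^M\Big[h_i^{(k+2\tau_n)}(0)\,c_i(a_1)\cdots c_i(a_k)\,
\overline{\widehat E_i(\bxi)}\Big]\,|\widehat f_i(\bnu)|^{2\tau_n}=0
\qquad\text{for all }\bnu\in S_n .
\]
The brackets do not depend on $\bnu$, so they all vanish by Assumption~\ref{a3}. Taking
$i=i_0$ and using \eqref{eq:nonzero}, we obtain $\widehat E_{i_0}(\bxi)=0$. \qed

\bigskip
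\noindent\textbf{Other activations and larger training sets.}
The following extension is a by-product of the method. Each $|\widehat f_i|$ is even, so
Assumption~\ref{a3} forces $M\le N_\theta$. It also implies that no two of the
$|\widehat f_i|$ are proportional on $S_n$. This weaker condition, which places no bound
on $M$ when $N_\theta\ge2$, is already sufficient.

\begin{theorem}\label{th2}
Let $\sigma$ be any Lipschitz function such that $\sigma(t)+\sigma(-t)$ is not constant.
Let Assumptions~\ref{a1} and \ref{a2} hold, and suppose that no two of
$|\widehat f_1|,\ldots,|\widehat f_M|$ are proportional on $S_n$. If $\mathcal Q(E)=0$,
then each $\widehat E_i$ vanishes at every sum of an even number of points of
$S_{n,i}\cup\widetilde S_{n-1,i}$.
\end{theorem}

\begin{proof}
The proofs of Lemma~\ref{le1} and \eqref{eq:avg} use only that $\sigma$ is Lipschitz,
and $h_i=\sigma*g_i$ is smooth. Differentiating the Gaussian gives
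\[
h_i^{(m)}(0)=\lambda_i^{-m}\int_{\mathbb R}\sigma(s)\,\mathrm{He}_m(s/\lambda_i)\,g_i(s)\dd s,
\]
where $\mathrm{He}_m$ is the $m$-th probabilists' Hermite polynomial. This is nonzero for
infinitely many even $m$. Otherwise, by completeness of the Hermite polynomials,
$\sigma(t)+\sigma(-t)$ would be an even Lipschitz polynomial, hence a constant.

Fix $i$ and $\bxi=\bnu_{a_1}+\cdots+\bnu_{a_k}$ with $k$ even and every $c_i(a_p)\ne0$.
We remove the other samples by differential operators, as is customary for sums of ridge
functions \cite{diaconis1984,carvalho2024}. For each $j\ne i$, nonproportionality
provides real numbers $\beta_j(\bnu)$ such that
\[
\sum_{\bnu\in S_n}\beta_j(\bnu)|c_j(2,\bnu)|^2=0,\qquad
\sum_{\bnu\in S_n}\beta_j(\bnu)|c_i(2,\bnu)|^2=1 .
\]
Let $\Delta_{\bnu}=\partial_{(2,\bnu)}\partial_{(2,-\bnu)}$ and
$D_j=\sum_{\bnu\in S_n}\beta_j(\bnu)\Delta_{\bnu}$. For every smooth $u$, we have
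$D_j[u(X_j)]=0$ and $D_j[u(X_i)]=u''(X_i)$. Choose $\bnu_*\in S_{n,i}$ and an integer
$\ell\ge0$ such that $h_i^{(m)}(0)\neq0$ for $m=k+2\ell+2(M-1)$. Applying
$\partial_{a_1}\cdots\partial_{a_k}\Delta_{\bnu_*}^\ell\prod_{j\ne i}D_j$ to
\eqref{eq:avg} at $z=0$ leaves
\[
h_i^{(m)}(0)\,|c_i(2,\bnu_*)|^{2\ell}\,c_i(a_1)\cdots c_i(a_k)\,
\overline{\widehat E_i(\bxi)}=0 ,
\]
and therefore $\widehat E_i(\bxi)=0$.
\end{proof}

\section{Conclusion}\label{sc4}
We have derived the Fourier recovery theorem of \cite{liu2026}, with its original
hypotheses and its full frequency set, by differentiating the single identity
\eqref{eq:avg}. Sums of frequencies appear because the chain rule multiplies plane waves.
Even numbers of summands appear because the second derivative of the averaged ReLU is a
Gaussian density. The same identity covers activations such as softplus and GELU, as well
as training sets with more samples than directions. Like the original theorem, these
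results concern the training samples in the infinite-width model and make no claim about
finite width or unseen sources.

\section*{Appendix. Proof of Lemma~\ref{le1}}
\begin{proof}
For the filters \eqref{eq:filters}, the definition of the Fourier transform and the
multiplier property of $W^{(2)}$ give
\begin{align*}
(W^{(1)}*\NN_{n-1,i})(\br)
&=C\sum_{\bnu\in\mathcal S}z_{(1,\bnu)}\widehat{\NN_{n-1,i}}(\bnu)e^{-\ii2\pi\bnu\cdot\br},\\
(W^{(2)}*\tilde f_{n,i})(\br)
&=C\sum_{\bnu\in S_n}z_{(2,\bnu)}\widehat f_i(\bnu)e^{-\ii2\pi\bnu\cdot\br}.
\end{align*}
Their sum is $X_i(z,\br)$, so \eqref{eq:net} becomes
\[
\NN_{\Theta,i}(\br)=\frac1{\sqrt L}\sum_{l=1}^Lw_l\,\sigma\big(X_i(z^l,\br)\big),
\qquad z^l=\frac1{\sqrt L}\sum_{j=1}^Lz^{lj}.
\]
At initialization, the $z^l$ are independent copies of $Z$ and are independent of the
$w_l$. Write $\phi_i(z,\br)=\sigma(X_i(z,\br))$, and let $\nabla\phi_i$ be its gradient in
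the real coordinates of $z$. For each $\br$, this gradient exists for almost every $z$,
and it is bounded uniformly in $z$ and $\br$. The derivatives of $\NN_{\Theta,i}(\br)$
with respect to $w_l$ and $z^{lj}$ are $L^{-1/2}\phi_i(z^l,\br)$ and
$L^{-1}w_l\nabla\phi_i(z^l,\br)$. Hence the inner product in \eqref{eq:ntk} equals
\[
\frac1L\sum_{l=1}^L\Big(\phi_i(z^l,\br)\,\phi_{i'}(z^l,\br')
+w_l^2\,\nabla\phi_i(z^l,\br)\cdot\nabla\phi_{i'}(z^l,\br')\Big),
\]
and the law of large numbers yields
\[
\mathcal K_{ii'}(\br,\br')=\EE\big[\phi_i(Z,\br)\,\phi_{i'}(Z,\br')\big]
+\EE\big[\nabla\phi_i(Z,\br)\cdot\nabla\phi_{i'}(Z,\br')\big].
\]
(This is the kernel that \cite[Lemma~5.2]{liu2026} goes on to evaluate in closed form.)
The $E_i$ are integrable and $\phi_i$ grows at most linearly in $z$, uniformly in $\br$.
Fubini's theorem in \eqref{eq:Q} therefore gives
\[
\mathcal Q(E)=\EE\big[F(Z)^2\big]
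+\EE\bigg\|\sum_{i=1}^M\int_\Omega E_i(\br)\,\nabla\phi_i(Z,\br)\dd\br\bigg\|^2
\ge\EE\big[F(Z)^2\big].\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{chen1997}
Y.~Chen, Inverse scattering via Heisenberg's uncertainty principle,
Inverse Problems 13 (1997) 253--282.

\bibitem{bao2015}
G.~Bao, P.~Li, J.~Lin, F.~Triki, Inverse scattering problems with multi-frequencies,
Inverse Problems 31 (2015) 093001.

\bibitem{liu2026}
Y.~Liu, Y.~Cao, J.~Lin, Y.~Zhong, A multi-level machine learning framework for inverse
scattering problems with multi-frequency data, arXiv:2606.29368 (2026).

\bibitem{jacot2018}
A.~Jacot, F.~Gabriel, C.~Hongler, Neural tangent kernel: Convergence and generalization
in neural networks, Advances in Neural Information Processing Systems 31 (2018).

\bibitem{daniely2016}
A.~Daniely, R.~Frostig, Y.~Singer, Toward deeper understanding of neural networks: The
power of initialization and a dual view on expressivity, Advances in Neural Information
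Processing Systems 29 (2016).

\bibitem{cho2009}
Y.~Cho, L.~K. Saul, Kernel methods for deep learning, Advances in Neural Information
Processing Systems 22 (2009).

\bibitem{carvalho2024}
L.~Carvalho, J.~L. Costa, J.~Mour\~ao, G.~Oliveira, The positivity of the neural tangent
kernel, arXiv:2404.12928 (2024).

\bibitem{leshno1993}
M.~Leshno, V.~Ya. Lin, A.~Pinkus, S.~Schocken, Multilayer feedforward networks with a
nonpolynomial activation function can approximate any function, Neural Networks 6 (1993)
861--867.

\bibitem{pinkus1999}
A.~Pinkus, Approximation theory of the MLP model in neural networks, Acta Numerica 8
(1999) 143--195.

\bibitem{goodey1992}
P.~Goodey, W.~Weil, Centrally symmetric convex bodies and the spherical Radon transform,
Journal of Differential Geometry 35 (1992) 675--688.

\bibitem{diaconis1984}
P.~Diaconis, M.~Shahshahani, On nonlinear functions of linear combinations, SIAM Journal
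on Scientific and Statistical Computing 5 (1984) 175--191.

\end{thebibliography}
\end{document}
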